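\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand*{\NW}{\mathcal{NW}}
\newcommand*{\OPT}{A^{\mathrm{OPT}}}
\newcommand*{\DEC}{A^{\mathrm{DEC}}}
\newcommand*{\CEN}{A^{\mathrm{CEN}}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ee}{\mathrm{e}}

\begin{document}

\title{Asymptotically Tight Limits on Local Knowledge in Decentralized Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits on Local Knowledge in Decentralized Fair Division}
\institute{}
\maketitle

\begin{abstract}
In the fair division model of Miller et~al., a central planner knows the agents' valuations, while their endowments are known only locally. We ask how much Nash welfare any combination of these two kinds of knowledge can guarantee. Suppose that no agent values the set of all goods at more than $C$ times her endowment, and measure an allocation by the logarithmic Nash welfare it adds to the endowments. A randomized mechanism may use all valuations, but each good's recipient may depend only on the endowments within $r$ hops of that good in the graph of positive valuations. For every fixed $r$, as $C\to\infty$, we prove that the best worst-case approximation ratio is
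\[
(1+o(1))\sqrt{2r\ln C}\,\Bigl(\frac{\kappa_r}{C}\Bigr)^{1/(2r)},
\qquad \kappa_r=\inf_{w>0}\frac{w}{\ln^r(1+w)}\,.
\]
A mechanism with no planner attains this ratio. The case $r=1$ covers the centralized, decentralized and hybrid schemes of Miller et~al. The equilibrium of their exchange process has ratio exactly $\ln(1+C)/C$. We show that the same process, started at random and stopped early, comes within a constant factor of the limit $\sqrt{2\ln C/C}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The information needed to divide resources well is often held in different places. A relief agency may know who can use which supplies, while only neighbors know who is in need. Miller, Advani, Kanich, Zuck and Kash~\cite{miller} model this by giving each agent an \emph{endowment} of untradable utility that is hidden from the central planner. They compare three schemes.
\begin{itemize}
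\item \textit{Centralized allocation.} The planner maximizes Nash welfare as though there were no endowments.
\item \textit{Decentralized exchange.} Random groups meet, and each good held in a group passes to the member with the largest ratio of value to endowment.
\item \textit{Hybrid allocation.} The planner moves first, and a limited amount of exchange follows.
\end{itemize}
They prove that exchange is nearly optimal when goods are worth little compared with endowments, with a guarantee that decays as goods become more valuable. They also find, for a family of instances with identical goods and in simulations, that the hybrid can beat both of its components.

This suggests looking for better hybrids. The planner could anticipate the exchange, design a separate local rule for each good, and correlate the random choices made in different places. Agents could also learn the endowments of their neighbors' neighbors. We determine, up to a factor $1+o(1)$, how far all of these changes together can improve the worst-case guarantee when goods are valuable and endowments are visible up to a fixed distance.

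\subsection{Overview of the Model and Contributions}

Let $C$ bound every agent's value for all the goods, divided by her endowment. We compare allocations by their gain in logarithmic Nash welfare over the empty allocation. A mechanism has \emph{reach} $r$ if the recipient of each good depends on endowments only through the agents within $r$ hops of it. The first hop consists of the agents who value the good. The second adds those who value a good in common with one of them, and so on. We place no restriction on computation or on the use of valuations.

Our main result (Theorem~\ref{thm:main}) is that, for fixed $r$ and $C\to\infty$, the best approximation ratio at reach $r$ is
\[
(c_r+o(1))\,\sqrt{\ln C}\;C^{-1/(2r)}
\]
for an explicit constant $c_r$. The impossibility half hides a hard instance in a valuation profile so symmetric that knowing the profile is of no use (Proposition~\ref{prop:lower}). The construction also shows that a constant ratio requires reach greater than $\ln C/(2\ln\ln C)$ for large $C$ (Corollary~\ref{cor:reach}). The matching mechanism reads only nearby valuations (Proposition~\ref{prop:upper}). Thus, in the worst case and to leading order, the planner adds nothing.

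At reach one, the guarantee proved in~\cite{miller} has order $\ln C/C^3$, and the true ratio of the decentralized equilibrium has order $\ln C/C$. Our limit is $\sqrt{2\ln C/C}$. The original exchange rule comes within a constant factor of this limit if it starts from a random allocation and stops at a suitable time (Theorem~\ref{thm:stop}). Stopping early also retains the equilibrium's fairness in expectation under i.i.d.\ atomless valuations (Proposition~\ref{prop:fair}).

\subsection{Related Work}

With full information, our objective is a case of submodular welfare maximization. The greedy algorithm has ratio $1/2$~\cite{lln}, and $1-1/\ee$ is achievable in polynomial time~\cite{vondrak}. Kell and Sun~\cite{kell} give guarantees for concave functions of additive values, including a smoothed Nash welfare. These algorithms do not have bounded reach. Welfare under informational restrictions has been studied for linear programs~\cite{py} and for markets with limited communication~\cite{dno,anrw}. The latter works restrict the length of messages, whereas we restrict how far one part of the input can travel.

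Our mechanism is a truncated form of proportional response dynamics~\cite{wu,zhang}. Iterated proportional allocation has also been used for distributed matching~\cite{azm}, and retiring saturated vertices is a standard device in that area. What we add is an analysis of a fixed number of rounds that is tight in the leading constant.

\paragraph{Relation to lower bounds in distributed computing.}
The closest technical precedent is the work of Kuhn, Moscibroda and Wattenhofer~\cite{kmw}; see also~\cite{cl}. For vertex cover and matching in graphs of degree $\Delta$, they show that $k$ communication rounds lose a factor $\Omega(\Delta^{1/(k+1)}/k)$, and that a factor $\Delta^{O(1/k)}$ is achievable. Our layered graph is a variant of their cluster trees. The ideas of geometrically growing degrees, high-girth lifts and indistinguishable views are theirs.

We go beyond that work in two respects. Our bounds agree to a factor $1+o(1)$, for a weighted and concave objective. They also hold when the whole graph and all valuations are known in advance. This second feature resembles the Supported LOCAL model~\cite{ss,fhss}, for which Balliu et~al.~\cite{bbbo} prove lower bounds on locally checkable problems by round elimination. We instead neutralize advance knowledge with Solecki's theorem on extending partial isometries~\cite{solecki}. We are not aware of an earlier use of that theorem for this purpose.

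\section{Model and Problem Setup}\label{sec:model}

We use the model of~\cite{miller}. There is a set $N$ of $n$ agents and a finite set $G$ of indivisible goods. Agent $i$ has an additive valuation $v_i\ge0$ and an endowment $e_i>0$. The Nash welfare of an allocation $A$ is $\NW(A)=\sum_i\ln(v_i(A_i)+e_i)$, and $\OPT$ maximizes it. Write
\[
w_{ig}=\frac{v_i(g)}{e_i},\qquad u_{ig}=\ln(1+w_{ig}),\qquad u_i^*(B)=\ln(1+w_i(B)),
\]
where $w_i(B)=\sum_{g\in B}w_{ig}$. Each $u_i^*$ is monotone and subadditive. The \emph{gain} of $A$ is
\[
u^*(A)=\sum_i u^*_i(A_i)=\NW(A)-\sum_i\ln e_i\,.
\]

\begin{definition}[Approximation ratio]
An instance is \emph{$C$-bounded} if $w_i(G)\le C$ for all $i$. A randomized mechanism has \emph{ratio} $\alpha$ if its output satisfies $\E[u^*(A)]\ge\alpha\,u^*(\OPT)$ on every $C$-bounded instance. The mechanism may depend on $C$.
\end{definition}

This is the measure used in the simulations of~\cite{miller}. Their Theorem~1 compares $\NW(A)$ with $\NW(\OPT)$, assuming $\sum_i\ln e_i\ge0$. Remark~\ref{rem:nw} shows that our main theorem also holds for that measure.

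We will often use the function
\[
\psi(x)=\frac{\ln(1+x)}{x}=\int_0^1\frac{dt}{1+tx}\,.
\]
It is convex and decreasing on $[0,\infty)$, with $\psi(0)=1$.

\subsection{Mechanisms with Bounded Reach}

The \emph{interest graph} joins agent $i$ to good $g$ when $v_i(g)>0$. An agent is \emph{within $r$ hops} of $g$ if her distance from $g$ in this bipartite graph is at most $2r-1$.

\begin{definition}[Reach]\label{def:reach}
A mechanism has \emph{reach} $r$ if the following holds for every good $g$. Whenever two $C$-bounded instances differ only in the endowments of agents who are not within $r$ hops of $g$, the recipient of $g$ has the same distribution in both. Let $\rho_r(C)$ be the supremum of the ratios of such mechanisms.
\end{definition}

The definition constrains only the marginal distribution of each good, so recipients may be correlated in any way.

\subsection{Centralized and Decentralized Allocation}

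The centralized solution $\CEN$ of~\cite{miller} maximizes $\sum_i\ln v_i(A_i)$ and uses no endowments. In a round of decentralized exchange, a uniformly random group of $k$ agents meets, and each good held in the group goes to a member maximizing $w_{ig}$. The equilibrium $\DEC$ gives each good to an agent maximizing $w_{ig}$ over all of $N$. We break ties by index.

If $v_i(g)=0$, then $w_{ig}=0$ whatever $e_i$ is. Hence exchange has reach one for every group size, starting allocation and number of rounds, provided these are chosen without reference to endowments. This includes $\CEN$, $\DEC$ and the hybrids between them.

Larger reach arises when agents look at their bundles. Suppose the planner moves first, and in each of $r$ synchronous rounds every good is reassigned using the endowments and current utilities of the agents who value it. By induction on the rounds, this mechanism has reach $r$. An unlimited sequence of such rounds can carry information arbitrarily far, and our lower bound does not apply to it.

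\section{Social Welfare Trade-offs}\label{sec:welfare}

We begin with the equilibrium, for which Theorem~1 of~\cite{miller} gives the ratio $\ln(1+C)/(C+C^3/3)$.

\begin{example}[The worst-case ratio of $\DEC$ is $\ln(1+C)/C$]\label{ex:dec}
On a $C$-bounded instance, $\psi(C)w_i(B)\le u_i^*(B)\le w_i(B)$. Since $\DEC$ maximizes $\sum_iw_i(A_i)$, it has ratio $\psi(C)$. To see that this is tight, take unit endowments and $m$ goods. One agent values every good at $C/m$. Each good also has its own agent, who values it at $C/(m+1)$ and values nothing else. Then $u^*(\DEC)=\ln(1+C)$, while the optimal gain tends to $C$ as $m$ grows.
\end{example}

A coin flip for each good would repair this example. Our main theorem says how much can be repaired in general.

\begin{theorem}\label{thm:main}
Fix an integer $r\ge1$ and let $\kappa_r=\inf_{w>0}w/\ln^r(1+w)$. As $C\to\infty$,
\[
\rho_r(C)=(1+o(1))\sqrt{2r\ln C}\,\Bigl(\frac{\kappa_r}{C}\Bigr)^{1/(2r)}.
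\]
\end{theorem}

Note that $\kappa_r>0$. Table~\ref{tab:const} lists the first cases. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two halves of the theorem.

\begin{table}[ht]
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
Reach $r$ & $1$ & $2$ & $3$\\
\midrule
$\kappa_r$ & $1$ & $1.54$ & $0.70$\\
Leading term of $\rho_r(C)/\sqrt{\ln C}$ & $1.41\,C^{-1/2}$ & $2.23\,C^{-1/4}$ & $2.31\,C^{-1/6}$\\
\bottomrule
\end{tabular}
\caption{The optimal ratio for small reach, with constants rounded.}\label{tab:const}
\end{table}

\subsection{Welfare Limits for All Mechanisms of Bounded Reach}\label{sec:lower}

We first build a graph in which most goods have one intended recipient, who locally looks like many other agents. We then hide this graph from the planner.

We use two published facts. Recall that a \emph{lift} of a graph is a graph with a homomorphism onto it that is bijective on the neighborhood of each vertex.
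\begin{enumerate}
\item[(F1)] Every finite simple graph has finite lifts of arbitrarily large girth~\cite[Section~3.2]{kmw}.
\item[(F2)] Every finite metric space $Y$ is a subspace of a finite metric space $Z$ such that every isometry between two subsets of $Y$ extends to an isometry of $Z$ onto itself~\cite{solecki}.
\end{enumerate}

Fix integers $1=d_0<d_1<\dots<d_{2r+1}$. For $1\le j\le2r$ put $x_j=d_j/d_{j+1}$, and let $X=\sum_{j=1}^{2r}x_j$.

\begin{lemma}\label{lem:graph}
There is a finite bipartite graph $H$ of agents and goods, with girth greater than $8r$ and with vertices divided into layers $0,\dots,2r$, that has the following properties.
\begin{enumerate}
\item[(i)] Every agent has degree $d_{2r}$.
\item[(ii)] Layer $0$ induces a perfect matching between $m_0\ge1$ \emph{core goods} and their \emph{partners}. Layer $j\ge1$ has at most $\ee^Xx_jm_0$ vertices. They are agents if $j$ is odd and goods if $j$ is even.
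\item[(iii)] Each core good $g$ has a set of $d_1$ neighbors such that, for every $i$ in this set, some automorphism of the ball of radius $2r$ around $g$ fixes $g$ and maps the partner of $g$ to $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{1. The construction.} Let $H_0$ be a single edge between an agent and a good, both in layer $0$. Step $j=1,\dots,2r$ \emph{pads} the goods if $j$ is odd and the agents if $j$ is even. To form $H_j$, take $d_{j+1}$ disjoint copies of $H_{j-1}$. For each vertex $v$ of $H_{j-1}$ on the padded side, add $d_j-\deg(v)$ new vertices on the other side, each adjacent to all $d_{j+1}$ copies of $v$. The new vertices form layer $j$, and the copies of $v$ are their \emph{parents}. Copies keep their layers.

By induction, the degrees in $H_j$ are as follows. The side just padded has degree $d_j$. Layer $j$ has degree $d_{j+1}$. All remaining vertices have degree $d_{j-1}$. So the construction is well defined. At a step $j\ge2$, vertices of layer $j-1$ get no new neighbors, and every other vertex on the padded side gets $d_j-d_{j-2}$. The last step pads the agents, which gives (i).

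Let $\nu_j$ be the size of layer $j$ divided by the number of core goods. Later copying does not change this number. We have $\nu_j\le x_j(1+\nu_1+\dots+\nu_{j-1})$. By induction, $1+\nu_1+\dots+\nu_j\le\prod_{l=1}^j(1+x_l)\le\ee^X$, which gives (ii).

\smallskip\noindent\textit{2. Types.} Put $J(v)=\varnothing$ for $v$ in layer $0$. For $v$ in layer $j\ge1$, put $J(v)=J(v')\cup\{j\}$, where $v'$ is any parent of $v$. The \emph{$s$-type} of $v$ consists of its side and the set $J_s(v)=\{j\in J(v):j\ge s\}$. We claim that in $H_{2r}$, for $2\le s\le2r$, the $s$-type of $v$ determines the multiset of $(s+1)$-types of its neighbors.

Suppose first that $J_s(v)\neq\varnothing$. Then $v$ lies in layer $j=\max J_s(v)$. It has $d_{j+1}$ parents, each with set $J(v)\setminus\{j\}$. For each $l\in\{j+3,j+5,\dots\}$ with $l\le2r$, it has $d_l-d_{l-2}$ neighbors with set $J(v)\cup\{l\}$. It has no other neighbors, so the claim holds in this case.

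Suppose instead that $J_s(v)=\varnothing$, so that $v$ lies in a layer below $s$. Its neighbors in layers up to $s$ have $J_{s+1}=\varnothing$. There are $d_s$ of them if step $s$ pads the side of $v$, and $d_{s-1}$ otherwise. For each step $l>s$ that pads its side, $v$ has $d_l-d_{l-2}$ further neighbors, with $J_{s+1}=\{l\}$. This proves the claim.

\smallskip\noindent\textit{3. Symmetry.} By (F1), let $H$ be a finite lift of $H_{2r}$ with girth greater than $8r$. Its vertices inherit sides, layers and types. Since $H_{2r}$ is connected, all fibers have the same size. So (i), (ii) and the claim hold in $H$.

For adjacent $v',v$ and $0\le h\le2r-1$, let $B_h(v',v)$ be the rooted tree formed by the paths of length at most $h$ that start at $v$ and avoid $v'$. We show that its isomorphism class depends only on the $(2r+1-h)$-types of $v'$ and $v$. This is trivial for $h=0$. For $h\ge1$, put $s=2r+1-h$. The subtrees below the root are the trees $B_{h-1}(v,v'')$ for neighbors $v''\ne v'$. By the claim, the $s$-types of $v$ and $v'$ determine the $(s+1)$-type of $v$ and the multiset of $(s+1)$-types of these $v''$. The induction hypothesis now applies.

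A core good $g$ has $d_1$ neighbors $i$ in layers $0$ and $1$, including its partner. They share a $2$-type, so the trees $B_{2r-1}(g,i)$ are isomorphic. The ball of radius $2r$ around $g$ is a tree, and exchanging two of these branches gives (iii).\qed
\end{proof}

A planner who saw $H$ could simply give each core good to its partner. The next proof prevents this by overlaying many copies of $H$, with the endowments determining which copy matters.

\begin{proposition}\label{prop:lower}
Let $w>0$ satisfy $wd_{2r}\le C$, and put $\beta=\ee^X\sum_{j\text{ odd}}x_j$. Then
\begin{equation}\label{eq:lower}
\rho_r(C)\le\frac1{d_1}+\ee^X\sum_{j\text{ even}}x_j+\frac{\beta\ln(1+w/\beta)}{\ln(1+w)}\,,
\end{equation}
where the sums run over $1\le j\le2r$.
\end{proposition}

\begin{proof}
\textit{1. The instances.} Take $H$ from Lemma~\ref{lem:graph}, with goods $G_H$ and agents $N_H$. Identify each agent with her set of neighbors. These sets are distinct, because $d_{2r}\ge2$ and $H$ has no $4$-cycle. Give $G_H$ the metric $\delta=\min(\dist_H,4r)$. Let $(G,\delta)$ be the extension provided by (F2), and let $\Gamma$ be its finite group of isometries.

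The goods of our instances are the points of $G$. The agents are the sets
\[
N=\{\gamma(i):\gamma\in\Gamma,\ i\in N_H\}.
\]
Each agent values the $d_{2r}$ goods in her set at $w$ each, and all other goods at $0$. The interest graph contains $H$, and $\Gamma$ acts on it by automorphisms. Any two goods valued by the same agent are at $\delta$-distance $2$.

For $\gamma\in\Gamma$, define the instance $I_\gamma$ as follows. The agents in $\gamma(N_H)$ are \emph{poor} and have endowment $1$. The others have a large endowment $M\ge1$. These instances are $C$-bounded, and they all have the same valuations.

\smallskip\noindent\textit{2. Core goods rarely reach their partners.} Fix a core good $g$. Let $Q$ be the set of agents of $N_H$ within $r$ hops of $g$ in the interest graph. By the triangle inequality, each $i\in Q$ contains a good $g'$ with $\delta(g,g')\le2r-2$. Both goods lie in $G_H$, so $\dist_H(g,g')\le2r-2$. It follows that $Q$ is exactly the set of agents in the ball of radius $2r$ around $g$ in $H$.

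Let $i_0$ be the partner of $g$. Let $\varphi$ be one of the automorphisms of this ball from Lemma~\ref{lem:graph}(iii), with $\varphi(i_0)=i$. Since the girth exceeds $8r$, distances within the ball equal distances in $H$. So $\varphi$ restricts to an isometry of the goods in the ball, which extends to some $\sigma\in\Gamma$. Every agent of $Q$ has all her goods in the ball. Hence
\[
\sigma(g)=g,\qquad\sigma(Q)=Q,\qquad\sigma(i_0)=i\,.
\]
The poor agents within $r$ hops of $\gamma(g)$ form the set $\gamma(Q)$ in $I_\gamma$, and the set $\gamma\sigma(Q)=\gamma(Q)$ in $I_{\gamma\sigma}$. Under any mechanism of reach $r$, the recipient of $\gamma(g)$ therefore has the same distribution in these two instances.

Fix such a mechanism, choose $\gamma$ uniformly at random, and let $\pi(i)$ be the probability that $\gamma(g)$ goes to $\gamma(i)$ in $I_\gamma$. Since $\gamma\sigma$ is also uniform,
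\[
\pi(i_0)=\Pr\bigl(\gamma(g)\text{ goes to }\gamma(i)\text{ in }I_{\gamma\sigma}\bigr)=\pi(i).
\]
This holds for $d_1$ different agents $i$, so $\pi(i_0)\le1/d_1$.

\smallskip\noindent\textit{3. Bounding the gain.} In $I_\gamma$, identify $H$ with its image under $\gamma$, and put $a=\ln(1+w)$. Giving each core good to its partner shows that $u^*(\OPT)\ge am_0$. By subadditivity, the mechanism's expected gain, averaged over $\gamma$, is at most the sum of four terms.
\begin{itemize}
\item Partners gain at most $am_0/d_1$ from core goods, by step~2.
\item Poor agents gain at most $a$ from each other good of $H$, for a total of at most $am_0\ee^X\sum_{j\text{ even}}x_j$. They value no good outside $H$.
\item At most $\beta m_0$ poor agents are not partners. By concavity, they gain at most $\beta m_0\ln(1+w/\beta)$ from the $m_0$ core goods.
\item The agents who are not poor gain at most $w|G|/M$.
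\end{itemize}
Dividing by $am_0$ and letting $M\to\infty$ gives~\eqref{eq:lower}.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}, impossibility]
Fix $w>0$, and put
\[
a=\ln(1+w),\qquad L=\frac{\ln C}{2r},\qquad D=\Bigl(\frac{Ca^r}{wL^r}\Bigr)^{1/(2r)}.
\]
Let $d_j=\lfloor D^j(L/a)^{\lfloor j/2\rfloor}\rfloor$ for $1\le j\le2r$, and let $d_{2r+1}=d_{2r}^2$. This sequence is increasing for large $C$, and $d_{2r}=\lfloor C/w\rfloor$.

As $C\to\infty$, we have $x_j\sim a/(DL)$ for odd $j$, $x_j\sim1/D$ for even $j<2r$, and $x_{2r}=o(1/D)$. Thus $X\to0$, $\beta\sim ra/(DL)$ and $\ln(1+w/\beta)\sim L$. Up to $o(1/D)$, the three terms of~\eqref{eq:lower} are $1/D$, $(r-1)/D$ and $r/D$. Therefore
\[
\rho_r(C)\le(1+o(1))\frac{2r}{D}=(1+o(1))\sqrt{2r\ln C}\,\Bigl(\frac{w/a^r}{C}\Bigr)^{1/(2r)}.
\]
Finally, choose $w$ so that $w/a^r$ is arbitrarily close to $\kappa_r$.\qed
\end{proof}

Proposition~\ref{prop:lower} also applies when the reach grows with $C$.

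\begin{corollary}\label{cor:reach}
If $1\le r=r(C)\le\ln C/(2\ln\ln C)$, then $\rho_r(C)\to0$ as $C\to\infty$.
\end{corollary}
\begin{proof}
Take $w=1$ and $d_j=\lfloor\ln C\rfloor^j$. Then $d_{2r}\le C$ and $X=2r/\lfloor\ln C\rfloor\to0$. So $\beta\to0$, and every term of~\eqref{eq:lower} tends to $0$.\qed
\end{proof}

\begin{remark}\label{rem:nw}
The instances $I_\gamma$ all have the same multiset of endowments. We can therefore multiply all their values and endowments by one common factor so that $\sum_i\ln e_i=0$. The proof is unaffected, and now $\NW=u^*$. Conversely, a ratio $\alpha\le1$ for $u^*$ implies the same ratio for $\NW$ whenever $\sum_i\ln e_i\ge0$. So Theorem~\ref{thm:main} also holds for the measure in Theorem~1 of~\cite{miller}.
\end{remark}

\subsection{A Matching Guarantee without a Planner}\label{sec:upper}

In this subsection $r$ is fixed and $C$ is large. Set
\[
L=\frac{\ln C}{2r},\qquad\rho=2r\Bigl(\frac{\kappa_rL^r}{C}\Bigr)^{1/(2r)},\qquad\eps=\frac1{\ln C}\le(2r)^{-2r}.
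\]
Thus $\rho$ is the leading term in Theorem~\ref{thm:main}. The mechanism runs $r$ rounds of bidding in artificial money and then holds one lottery per good.

\paragraph{Clearing a good.}
Suppose good $g$ receives bids $z_i\ge0$, where $z_i>0$ only if $u_{ig}>0$. We treat $\rho u_{ig}$ as the highest price agent $i$ accepts. If all bids are zero, the price $P$ and all shares $p_i$ are zero. Otherwise let
\[
P=\max\Bigl\{x>0:\sum_{i:\,\rho u_{ig}\ge x}z_i\ge x\Bigr\}.
\]
The maximum exists because the sum is a nonincreasing, left-continuous function of $x$ that is positive near $0$. By maximality, the bids of the agents with $\rho u_{ig}>P$ total at most $P$. These agents get $p_i=z_i/P$. Agents with $\rho u_{ig}<P$ get nothing. Agents with $\rho u_{ig}=P$ get a common fraction of $z_i/P$, chosen so that the shares sum to $1$. In all cases,
\begin{equation}\label{eq:clear}
P=\sum_iPp_i\qquad\text{and}\qquad Pp_i\le\min(z_i,\ \rho u_{ig}p_i).
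\end{equation}

\begin{algorithm}[ht]
\caption{Truncated proportional response}\label{alg:pr}
\begin{algorithmic}
\State $z^1_{ig}\gets Lw_{ig}/C$ for all $i,g$
\For{$t=1,\dots,r$}
\State Clear each good $g$ with bids $z^t_{ig}$, obtaining a price $P^t_g$ and shares $p^t_{ig}$
\State $s^t_i\gets\sum_gu_{ig}p^t_{ig}$
\State $\bar p^t_{ig}\gets p^t_{ig}$ if $s^t_i\le\eps$, and $0$ otherwise
\State $V^t_g\gets\sum_iu_{ig}\bar p^t_{ig}$
\State $z^{t+1}_{ig}\gets Lu_{ig}\bar p^t_{ig}/s^t_i$ if $\bar p^t_{ig}>0$ and $\eps^3u_{ig}>V^t_g$, and $0$ otherwise
\EndFor
\State Independently for each $g$, give $g$ to agent $i$ with probability $q_{ig}$ from~\eqref{eq:q}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:pr} describes the rounds. In each round, an agent's bids total at most $L$, and a bid that becomes zero stays zero. Agent $i$ \emph{retires} in round $t$ if $s_i^t>\eps$. She never bids again, so she retires at most once.

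Call a round $t<r$ \emph{heavy} for $g$ if $\sum_i\bar p^t_{ig}>\eps$, and \emph{light} otherwise. Let $\tau_g$ be the last heavy round, or $r$ if there is none. The lottery for $g$ is
\begin{equation}\label{eq:q}
q_{ig}=\frac1{1+2r\eps}\Bigl(p^{\tau_g}_{ig}+\sum_{t<r\text{ light}}\bar p^t_{ig}+\eps\sum_{t=1}^rp^t_{ig}\Bigr).
\end{equation}
These probabilities sum to at most $1$, and any remainder goes to agent $1$.

\begin{proposition}\label{prop:upper}
For fixed $r$ and $C\to\infty$, Algorithm~\ref{alg:pr} has ratio $(1-o(1))\rho$. The lottery for each good uses only the valuations and endowments of agents within $r$ hops of it.
\end{proposition}

The proof needs two lemmas. The first accounts for indivisibility.\footnote{The proofs of Lemma~\ref{lem:round} and Theorem~\ref{thm:stop} are in the appendix.}

\begin{lemma}\label{lem:round}
If agent $i$ receives each good $g$ independently with probability at least $q_{ig}$, then $\E[u_i^*(A_i)]\ge\ln\bigl(1+\sum_gu_{ig}q_{ig}\bigr)$.
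\end{lemma}

The second explains the constant. Each pair $(i,g)$ in the optimal allocation gives rise to $2r$ quantities whose product is bounded below, and hence so is their sum. Put $\lambda_g=1$ if $\tau_g=r$, and $\lambda_g=\eps$ otherwise.

\begin{lemma}\label{lem:cover}
Suppose agent $i$ never retires and $y=w_i(\OPT_i)>0$. Let $\ell=\ln(1+y)$, let $g\in\OPT_i$, and put $b=\ell w_{ig}/y$. Then
\begin{equation}\label{eq:cover}
\rho b\le\sum_{t\le r}P^t_g+\frac{\rho}{\eps^3}\sum_{t<r}V^t_g+\frac b\ell\sum_{t<r}s^t_i+\lambda_gu_{ig}p^r_{ig}\,.
\end{equation}
\end{lemma}

\begin{proof}
Drop the subscripts $i$ and $g$, and note that $b=w\psi(y)\le w\psi(w)=u$. Suppose that~\eqref{eq:cover} fails. Then $b>0$, and
\[
P^t<\rho b\le\rho u\quad(t\le r),\qquad V^t<\eps^3b\le\eps^3u\quad\text{and}\quad s^t<\rho\ell\quad(t<r).
\]
By induction, the agent's bid on $g$ is positive in every round, with $p^t=z^t/P^t$ for $t\le r$ and $z^{t+1}=Lup^t/s^t$ for $t<r$. Hence
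\[
p^r=\frac{L^rwu^{r-1}}{C\prod_{t\le r}P^t\prod_{t<r}s^t}\,.
\]
Consider the $2r$ positive numbers $P^t/b$ for $t\le r$, $s^t/\ell$ for $t<r$, and $up^r/b$. Since $w/b=y/\ell$, their product is
\begin{equation}\label{eq:product}
\frac{L^r}{C}\Bigl(\frac ub\Bigr)^r\frac{y}{\ell^r}\ \ge\ \frac{\kappa_rL^r}{C}=\Bigl(\frac{\rho}{2r}\Bigr)^{2r}.
\end{equation}
By the AM--GM inequality, their sum is at least $\rho$. If $\lambda=1$, this gives~\eqref{eq:cover}, a contradiction.

Otherwise some round $t<r$ is heavy. Every agent $j$ with a positive share of $g$ in that round has $u_{jg}\ge P^t/\rho$. Thus $V^t\ge\eps P^t/\rho$, and so $P^t/b<\rho\eps^2$. The first $2r-1$ of our numbers are all below $\rho$, and one of them is below $\rho\eps^2$. By~\eqref{eq:product},
\[
\frac{up^r}{b}\ge\frac{\rho}{(2r)^{2r}\eps^2}\ge\frac\rho\eps\,.
\]
So the last term of~\eqref{eq:cover} is at least $\rho b$, again a contradiction.\qed
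\end{proof}

\begin{proof}[Proposition~\ref{prop:upper}]
\textit{1. Reach.} The first bids on $g$ depend only on the agents who value $g$. Suppose the round-$t$ bids on each good depend only on agents within $t$ hops of it. For a neighbor $i$ of $g$, the number $s_i^t$ then depends only on agents within $t+1$ hops of $g$. The same follows for $\bar p^t_{ig}$, $V_g^t$ and $z^{t+1}_{ig}$. The lottery~\eqref{eq:q} uses $p^t$ for $t\le r$ and $\bar p^t$ only for $t<r$, so it depends only on agents within $r$ hops. The quantities $s^r$, $\bar p^r$ and $V^r$ are needed only in the analysis.

\smallskip\noindent\textit{2. Bounding the optimum.} Let $R$ be the set of agents who retire. For $i\in R$, let $s_i^*$ be the value of $s_i^t$ in the round when she retires. Put $s_i^*=0$ for $i\notin R$. Define
\[
V=\sum_g\sum_{t\le r}V_g^t,\qquad U=\sum_g\Bigl(\sum_{t<r}V_g^t+\lambda_gV_g^r\Bigr),\qquad W=\sum_{i\in R}\ln(1+\eps s_i^*).
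\]
Then $V\le U/\eps$. Also, $V$ is the sum of $s_i^t$ over the pairs $(i,t)$ with $s_i^t\le\eps$. By~\eqref{eq:clear},
\[
\sum_g\sum_{t\le r}P_g^t\le\sum_i\sum_{t\le r}\min(L,\rho s_i^t)\le\rho V+\sum_{i\in R}\min(L,\rho s_i^*).
\]
Now sum~\eqref{eq:cover} over all agents $i\notin R$ with positive optimal gain and all $g\in\OPT_i$. Each good appears at most once, and the numbers $b$ of one agent sum to her optimal gain $\ell$. So the last two terms of~\eqref{eq:cover} contribute at most $U$ in total. Each agent in $R$ has optimal gain at most $\ln(1+C)$. Therefore
\[
\rho\,u^*(\OPT)\le(1+2\rho\eps^{-4})\,U+\sum_{i\in R}\bigl(\rho\ln(1+C)+\min(L,\rho s_i^*)\bigr).
\]
For $s>\eps$, monotonicity and concavity of $\ln(1+\eps s)$ give
\[
\rho\ln(1+C)+\min(L,\rho s)\le\Bigl(\frac{\rho\ln(1+C)}{\ln(1+\eps^2)}+\frac{L}{\ln(1+\eps L/\rho)}\Bigr)\ln(1+\eps s).
\]
Since $\rho=C^{-1/(2r)+o(1)}$, the first fraction tends to $0$, the second tends to $1$, and $\rho\eps^{-4}\to0$. Thus, uniformly over instances,
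\begin{equation}\label{eq:opt}
\rho\,u^*(\OPT)\le(1+o(1))(U+W).
\end{equation}

\smallskip\noindent\textit{3. Bounding the mechanism's gain.} Let
\[
h_i=\sum_gu_{ig}\Bigl(\bar p_{ig}^{\tau_g}+\sum_{t<r\text{ light}}\bar p^t_{ig}+\eps\bar p^r_{ig}\Bigr).
\]
Each round has coefficient at most $2$ here, and $\sum_gu_{ig}\bar p_{ig}^t\le\eps$. So $h_i\le2r\eps$.

The sum $\sum_ih_i$ contains every term of $U$ except the terms $V_g^t$ for heavy rounds $t<\tau_g$. Consider such a term. An agent with a positive share of $g$ in round $\tau_g$ also bid on $g$ in round $t+1$, so she has $u_{ig}>V_g^t/\eps^3$. Round $\tau_g$ is heavy, so $V_g^{\tau_g}\ge V_g^t/\eps^2$. It follows that
\begin{equation}\label{eq:U}
U\le(1+r\eps^2)\sum_ih_i\,.
\end{equation}

In the round when agent $i$ retires, all her $\bar p^t_{ig}$ are zero. Hence~\eqref{eq:q} gives $(1+2r\eps)\sum_gu_{ig}q_{ig}\ge h_i+\eps s_i^*$. For $h,x\ge0$ and $c\ge1$, we have $\ln(1+x/c)\ge\ln(1+x)/c$, and consequently
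\[
\ln(1+h+x)=\ln(1+h)+\ln\Bigl(1+\frac{x}{1+h}\Bigr)\ge\frac{h+\ln(1+x)}{1+h}\,.
\]
Together with Lemma~\ref{lem:round}, these inequalities yield
\[
(1+2r\eps)^2\,\E[u^*(A)]\ge\sum_ih_i+W.
\]
Combining this with~\eqref{eq:opt} and~\eqref{eq:U} proves the proposition, and completes the proof of Theorem~\ref{thm:main}.\qed
\end{proof}

\subsection{Stopping the Exchange Early Is Nearly Optimal at Reach One}\label{sec:stop}

Algorithm~\ref{alg:pr} asks more of the agents than the exchange rule of~\cite{miller} does. At reach one, the extra effort buys only a constant factor.

For an integer $K\ge1$, define \emph{$K$-stopped exchange} as follows. Give each good independently to a uniformly random agent. Then run exchange with group size $k=2$ for a Poisson number of rounds with mean $\binom n2/K$. Roughly speaking, this is long enough for a good to reach one of its $K$ best recipients, and too short for the goods to pile up as they do in Example~\ref{ex:dec}.

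\begin{theorem}\label{thm:stop}
Let $K=\lceil\sqrt{C/\ln C}\,\rceil$. As $C\to\infty$, $K$-stopped exchange has ratio $\Omega(\sqrt{\ln C/C})$, with an absolute implied constant. This is within a constant factor of $\rho_1(C)$.
\end{theorem}

Theorem~4 of~\cite{miller} shows that an intermediate state of the exchange can beat the equilibrium when goods are identical. Theorem~\ref{thm:stop} gives a worst-case counterpart for arbitrary valuations. From a random start, stopping early improves the ratio by a factor of order $\sqrt{C/\ln C}$. By Theorem~\ref{thm:main}, no endowment-blind choice of start and stopping time improves it by a larger order.

\section{Fairness Trade-offs}\label{sec:fair}

An allocation is \emph{endowment-relative envy-free} (EREF) if no agent envies the bundle of an agent with a larger endowment. Theorem~6 of~\cite{miller} shows that $\DEC$ is EREF in expectation under i.i.d.\ valuations. Stopping early keeps this guarantee.

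\begin{proposition}[EREF in expectation]\label{prop:fair}
Fix $K$ and the endowments. Suppose that, for each good, the agents' values are i.i.d.\ from an atomless distribution with finite mean. Then $K$-stopped exchange satisfies
\[
e_i\le e_j\implies\E[v_i(A_i)]\ge\E[v_i(A_j)].
\]
\end{proposition}

\begin{proof}
Fix $i\ne j$ and a good $g$, and rank the agents by their ratios of value to endowment for $g$. Almost surely there are no ties. Let $f_i$ and $f_j$ be the probabilities, given the values, that $i$ and $j$ receive $g$. By~\eqref{eq:rank} in the appendix, this probability depends only on an agent's rank and is larger for better ranks. So $f_i$ is nondecreasing in $v_i(g)$, and $f_j$ is nonincreasing in $v_i(g)$.

If we exchange the values $v_i(g)$ and $v_j(g)$, the new rank of $j$ is no better than the old rank of $i$, because $e_i\le e_j$. The exchange preserves the distribution of values, so $\E[f_i]\ge\E[f_j]$. Chebyshev's association inequality, applied conditionally on the other agents' values, now gives
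\[
\E[v_i(g)f_i]\ge\E[v_i(g)]\E[f_i]\ge\E[v_i(g)]\E[f_j]\ge\E[v_i(g)f_j].
\]
Summing over goods finishes the proof.\qed
\end{proof}

\section{Conclusion}

When goods can be worth much more than endowments, the best worst-case guarantee is set by how far knowledge of endowments travels. At any fixed reach, a planner's complete knowledge of valuations does not change even the leading constant. At reach one, the exchange rule of Miller et~al.\ is optimal up to a constant factor, provided it starts at random and stops in time.

Theorem~\ref{thm:main} is asymptotic in $C$, and our hard instances are very large. The optimal ratio for small $C$, and its dependence on the number of agents, remain open. A planner may well be useful in those regimes, as the simulations in~\cite{miller} suggest.

\appendix

\section{Proofs from Section~\ref{sec:welfare}}

\subsection{Proof of Lemma~\ref{lem:round}}

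\begin{proof}
By monotonicity, we may assume that the probabilities are exactly $q_{ig}$. For $c\ge1$, $w\ge0$ and $q\in[0,1]$,
\begin{align*}
(1-q)\ln c+q\ln(c+w)&=\ln c+q\ln(1+w/c)\\
&\ge\ln c+\frac{q\ln(1+w)}{c}\ \ge\ \ln\bigl(c+q\ln(1+w)\bigr).
\end{align*}
Let $Y_g$ indicate that $g\in A_i$. In $\E[\ln(1+\sum_gw_{ig}Y_g)]$, replace the terms $w_{ig}Y_g$ by the constants $u_{ig}q_{ig}$, one at a time. By independence and the inequality above, applied conditionally on the other terms, no replacement increases the expectation.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stop}}

\begin{proof}
The process is equivalent to letting every pair of agents meet at the times of an independent rate-one Poisson process, until time $T=1/K$. Put $\theta=T+1/n$. Each good $g$ ranks the agents by decreasing $w_{ig}$, with ties broken by index. Let $G_i$ be the set of goods that rank agent $i$ among their first $K$, and let $\mu_i=\sum_{g\in G_i}u_{ig}\le C$.

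\smallskip\noindent\textit{1. One good.} A holder of rank greater than $j$ meets one of the first $j$ agents at rate $j$. So the final holder has rank greater than $j$ with probability $(1-j/n)\ee^{-jT}$. She has rank exactly $j$ with probability
\begin{equation}\label{eq:rank}
\ee^{-jT}\Bigl[(\ee^T-1)\Bigl(1-\frac{j-1}{n}\Bigr)+\frac1n\Bigr],
\end{equation}
which decreases in $j$. For $j\le\min(K,n)$, the bracket is at least $1/n$. It is also at least $T+(1-(j-1)T)/n\ge T$. Thus
\[
\Pr(g\in A_i)\ge\frac{\theta}{2\ee}\qquad\text{for all }g\in G_i.
\]

\smallskip\noindent\textit{2. Two goods.} Goods can travel together, so we must control their correlation. Fix distinct goods $g,g'$ and an agent $i$. A good moves to $i$ at rate at most $1$, so $i$ holds it at time $t$ with probability at most $1/n+t$. Goods with different holders can be united only when those holders meet. So $g$ and $g'$ have a common holder at time $t$ with probability at most $1/n+t$.

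A meeting can leave $i$ with both goods only if she already holds one of them or they have a common holder. From each such state, the transition occurs at rate at most $1$. Hence
\[
\Pr(g,g'\in A_i)\le\frac1{n^2}+3\int_0^T\Bigl(\frac1n+t\Bigr)dt\le\frac32\theta^2.
\]
By step~1, $\Pr(g'\in A_i\mid g\in A_i)\le3\ee\theta$ for $g\in G_i$.

\smallskip\noindent\textit{3. One agent.} For a bundle $B$ with $S=\sum_{g\in B}u_{ig}$, we claim that
\[
\sum_{g\in B}u_{ig}\,\psi(S-u_{ig})\le3u_i^*(B).
\]
At most one good has $u_{ig}>S/2$, and its term is at most $u_{ig}\le u_i^*(B)$. The other terms sum to at most $S\psi(S/2)\le2\ln(1+S)\le2u_i^*(B)$. This proves the claim.

Apply the claim to $B=A_i\cap G_i$. By step~2, $\E[S-u_{ig}\mid g\in A_i]\le3\ee\theta\mu_i$ for $g\in G_i$. Since $\psi$ is convex and decreasing, Jensen's inequality gives
\[
3\E[u_i^*(A_i)]\ge\frac{\theta}{2\ee}\,\mu_i\,\psi(3\ee\theta\mu_i)=\frac{\ln(1+3\ee\theta\mu_i)}{6\ee^2}\ge\frac{\ln(1+\mu_i/K)}{6\ee^2}\,.
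\]

\smallskip\noindent\textit{4. The optimum.} Let $\Lambda=\ln(1+C)$. Agent $i$ gains at most $\min(\mu_i,\Lambda)$ from $\OPT_i\cap G_i$. If $g\in\OPT_i\setminus G_i$, then $u_{ig}$ is at most the average of $u_{jg}$ over the $K$ agents $j$ with $g\in G_j$. By subadditivity,
\[
u^*(\OPT)\le\sum_i\Bigl(\min(\mu_i,\Lambda)+\frac{\mu_i}{K}\Bigr).
\]
By concavity and the bound $\ln(1+x)\ge x/(1+x)$,
\[
\min(\mu_i,\Lambda)\le\frac{\Lambda\ln(1+\mu_i/K)}{\ln(1+\Lambda/K)}\le(K+\Lambda)\ln(1+\mu_i/K).
\]
Since $\mu_i\le C$, we also have $\mu_i/K\le\ln(1+\mu_i/K)/\psi(C/K)$. Together with step~3, this gives
\[
u^*(\OPT)\le18\ee^2\Bigl(K+\Lambda+\frac{C/K}{\ln(1+C/K)}\Bigr)\E[u^*(A)].
\]
For $K=\lceil\sqrt{C/\ln C}\,\rceil$, the expression in parentheses is $O(\sqrt{C/\ln C})$. The comparison with $\rho_1(C)$ follows from Theorem~\ref{thm:main}.\qed
\end{proof}

\end{document}
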